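# Exact $L_1$-subspace Signal Processing of Noisy High-dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_1$-norm principal components of $N$ samples of dimension $D$ can be computed exactly at a cost exponential in the rank of the data. Noise, however, gives measured data full rank. We show that the exponent can be governed by the rank $d$ of the signal alone. For an arbitrary rank-$d$ signal in white Gaussian noise, at any constant signal-to-noise ratio (SNR) and for $D\gtrsim\log^2N$, we compute the exact $L_1$ principal component at cost $(ND)^{\mathcal O(d)}$ with high probability. The answer is optimal for every input. We then compute $K$ jointly optimal components, with high probability, at cost $(ND)^{\mathcal O(dK)}$ when $N\ge\sqrt D$ and the signal has $K$ significant components and bounded samples. For Gaussian signals and $N\ge D$, the cost stays polynomial down to a per-sensor SNR of $D^{-1/2}$.

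## I. Introduction

Maximum $L_1$-norm projection is a widely used outlier-resistant alternative to principal component analysis. Markopoulos, Karystinos, and Pados [1], [2] showed that the problem is NP-hard and that $K$ optimal components of $X\in\mathbb R^{D\times N}$ can be found at cost $\mathcal O(N^{K\operatorname{rank}(X)-K+1})$. Under the Exponential Time Hypothesis, the worst-case exponent must grow linearly with the rank, even for $K=1$ [3].

Subspace methods are typically applied to a few sources observed by many sensors. The signal then has low rank, but any amount of sensor noise raises the data rank to $\min\{N,D\}$, and the known exact algorithms become exponential. Truncating the data to low rank, as suggested in [1], gives up optimality.

We prove that optimality can be kept at polynomial cost. The signal is chosen by an adversary and only the noise is random, as in smoothed analysis [4]. The noise may carry more power than the signal. Proposition 2 treats one component, Proposition 5 treats several, and Proposition 7 treats weak Gaussian signals. To our knowledge, these are the first polynomial-time exact algorithms for this model in growing dimension. The constants are large, so the results concern complexity rather than practical speed.

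## II. Problem Statement

Let $X=[x_1\ \cdots\ x_N]$. We write $\|\cdot\|_1$ for the sum of absolute entries, $\|\cdot\|_2$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\mathrm{sv}_k$ for the $k$th largest singular value. A set used as a subscript selects the corresponding samples. We seek

$$R_{L_1}=\arg\max_{R\in\mathbb R^{D\times K},\,R^TR=I}\|X^TR\|_1. \tag{1}$$

By [1, Prop. 4], a solution is the orthonormal polar factor of $XB_{\rm opt}$, where

$$B_{\rm opt}=\arg\max_{B\in\{\pm1\}^{N\times K}}\|XB\|_*. \tag{2}$$

Ties are broken lexicographically throughout. As in [1], we count real arithmetic operations and assign polynomial cost to a singular-value decomposition.

The data model is

$$X=S+\sigma\Xi,\qquad \operatorname{rank}(S)\le d,\qquad K\le d\le D, \tag{3}$$

where $S$ is fixed and unknown and $\Xi$ has independent standard normal entries. To measure signal strength, define

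$$\Phi_k(X)=\max_{B\in\{\pm1\}^{N\times K}}\sum_{i\le k}\mathrm{sv}_i(XB),\qquad \gamma(X)=\frac{\Phi_K(X)-\Phi_{K-1}(X)}N,\qquad \mathrm{SNR}=\frac{\gamma(S)^2}{\sigma^2D}.$$

For $K=1$, $\gamma(S)$ is the mean absolute amplitude of the signal along its best direction. For one constant-amplitude source received equally by all sensors, SNR is the usual per-sensor ratio. Each $\Phi_k$ is a seminorm bounded by $K\sqrt N\|X\|$. Hence

$$\mathrm{sv}_K(XB_{\rm opt})\ge N\gamma(X),\qquad |\gamma(X)-\gamma(X')|\le 2K\|X-X'\|/\sqrt N. \tag{4}$$

For the analysis only, choose coordinates in which $S$ vanishes outside its first $d$ rows. Then

$$x_n=\begin{bmatrix}p_n\\ \sigma z_n\end{bmatrix},\qquad p_n\sim\mathcal N(\bar p_n,v^2I_d),\qquad z_n\sim\mathcal N(0,I_{D-d}), \tag{5}$$

with all vectors independent and $v=\sigma$. We keep $v$ as a separate parameter for use in Section IV-C. Let $P$ and $Z$ have columns $p_n$ and $z_n$, and put $\theta=\sigma^2(D-d)$. The matrix that our algorithm works with is

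$$A=X^TX-\theta I=P^TP+E,\qquad E=\sigma^2Z^TZ-\theta I. \tag{6}$$

We use two standard facts. A standard Gaussian $k\times t$ matrix $G$ satisfies [5, Thm. II.13]

$$\Pr\Big\{\max_{\|w\|_2=1}\big|\|Gw\|_2-\sqrt k\big|>\sqrt t+r\Big\}\le2e^{-r^2/2}. \tag{7}$$

Also, $\Pr\{\chi_k^2<k-2\sqrt{kr}\}\le e^{-r}$ [6, Lemma 1]. We denote by $\psi(T)$ the maximum in (7) for $G=Z_T$.

The symbol $C$ denotes absolute constants, and $C_K$ denotes constants of size $2^{\mathcal O(K)}$. In hypotheses and parameter choices, they are taken sufficiently large.

## III. The $L_1$-norm Principal Component of Noisy Data

### A. The Hardness of the Problem Under Arbitrary Perturbations

Closeness to low rank does not by itself make the problem easier.

*Proposition 1:* For every fixed $\epsilon>0$, Problem (1) with $K=1$ is NP-hard for matrices within Frobenius distance $\epsilon$ of a rank-one matrix $S$ with $\gamma(S)=1/2$.

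*Proof:* Given any instance $X_0$ with $n$ columns, scale it so that $\|X_0\|_2\le\epsilon$. Let $X$ be block diagonal with blocks $\mathbf 1_n^T$ and $X_0$, and obtain $S$ by replacing $X_0$ with zero. For $b=(b',b'')$ we have $\|Xb\|_2^2=(\mathbf 1^Tb')^2+\|X_0b''\|_2^2$. Solving (2) for $X$ therefore solves it for $X_0$, which is NP-hard [2]. $\square$

### B. Existing Approaches in Literature

Fixed-point iteration [7] and bit flipping [8] carry no guarantee of global optimality. Semidefinite relaxation gives a $\sqrt{2/\pi}$ approximation [9], which is NP-hard to improve [10]. The exact method of [1] builds on fixed-rank binary quadratic maximization [11]. Perturbed low-rank objectives are studied through spectral perturbation bounds in [12]; by Proposition 1, the size of a perturbation alone cannot ensure tractability. Semidefinite relaxations are exact for some rank-one-plus-noise problems in which all signal entries have equal magnitude [13]. In (3), many columns of $S$ may be tiny or zero, and their optimal signs are then decided by the noise.

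We borrow three ideas. Our conditioning arguments adapt the isolation lemmas of [14], [15]. Searching a net in a leading eigenspace is the subspace enumeration used in [16]. The final enumeration of cheap sign changes follows the random knapsack algorithm of [17]. The new element is a reweighted recursion that finds the relevant eigenspace afresh at each scale.

### C. Computation of the $L_1$ Principal Component in Polynomial Time

*Proposition 2:* There is an algorithm that takes $X$ and parameters $d,\sigma,\rho,\Lambda$ with $\rho D\ge C\log^2N$, and returns the exact $L_1$ principal component of $X$ for every $X$. If $X$ follows (3) with $\mathrm{SNR}\ge\rho$ and $1+\|S\|/\sigma\le\Lambda$, then with probability at least $1-1/N$ its cost is

$$(ND\Lambda)^{\mathcal O(d)}\,2^{\mathcal O(\kappa\log2\kappa)},\qquad\kappa=1+4/\rho. \qquad\square$$

For fixed $d$ and polynomial dynamic range $\Lambda$, this cost is polynomial even at $\rho=\log\log N/\log N$. No incoherence or eigenvalue gap is assumed. Interference and outliers can be included in $S$. An interferer with a fixed real signature, or one arbitrary outlier, increases $d$ by at most one.

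The idea is as follows. Apart from near-ties, the optimal signs are those of the *field* $Ab_{\rm opt}$. We maintain an estimate of this field and give each sample a weight that measures how safe its sign is. After rescaling by these weights, $A$ is close to rank $d$. Multiplication by $A$ then corrects the estimate outside a $d$-dimensional subspace, and a constant-precision guess corrects it inside. Each round halves the uncertainty and creates $2^{\mathcal O(d)}$ branches.

The proof has four parts. We write the first three for general $K$.

#### 1) The search

The parameters are $a\ge v>0$, an integer $u_0$, and a number $L$. With $\kappa=1+\sigma^4D/(av)^2$, we assume

$$av\ge C_K\sigma^2\log N,\qquad CK\log N+C_K\kappa\log2\kappa\le u_0<N, \tag{8}$$

$$L\ge N+D+(\|X\|^2+\theta)/(av). \tag{9}$$

Whenever a later choice gives $u_0\ge N$, we instead examine all $2^{NK}\le2^{Ku_0}$ sign matrices. Put

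$$\Delta=\frac{v}{2^{4K+17}N},\qquad\eta=\frac{aN\Delta}{4000\sqrt K}.$$

By (8), $N\ge2^{4K+17}$. Let $\mathcal W$ consist of the symmetric $K\times K$ matrices of norm at most $2/(aN)$ whose entries are integer multiples of $L^{-6}/(aN)$. Every symmetric matrix of norm at most $1/(aN)$ is within $L^{-5}/(aN)$ of $\mathcal W$. For $W\in\mathcal W$,

$$\|W\|/\Delta\le2N/(av),\qquad \eta\|W\|/\Delta\le1/(2000\sqrt K). \tag{10}$$

Given $W$, define the field of a matrix $B$ and the score of a row $\beta\in\{\pm1\}^K$ at $y\in\mathbb R^K$ by

$$F(B)=\frac{ABW}{\Delta},\qquad f(y,\beta)=\beta^Ty+\frac{\theta}{2\Delta}\beta^TW\beta .$$

By (9) and (10), $\|F(B)\|_2\le L^4$ for every sign matrix $B$. Let $\mathrm{dec}(y)$ be the row of highest score. Let the *margin* $m(y)$ be the difference between the two highest scores, divided by $2\sqrt K$. For $K=1$, these are $\operatorname{sgn}(y)$ and $|y|$. Score differences are $2\sqrt K$-Lipschitz in $y$, so $m$ is 1-Lipschitz and

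$$\mathrm{dec}(y)\ne\mathrm{dec}(y')\ \Longrightarrow\ m(y')\le\|y-y'\|_2. \tag{11}$$

Finally, let $\mathcal C$ be a $1/25$-net of the unit ball of $\mathbb R^{d\times K}$ of size $2^{\mathcal O(dK)}$. A cubic lattice provides one. The search is given in Fig. 1.

---

**The Reweighted Search**

For each $W\in\mathcal W$, call $\mathrm{refine}(u,\{1,\dots,N\},0,0,B)$ with arbitrary $B$ and the least $u=2^iu_0\ge L^4$. Output the listed matrix with the largest $\|XB\|_*$.

**Function** $\mathrm{refine}(u,\mathcal A,Y,\omega,B)$

1. For $n\in\mathcal A$, set $\omega_n\leftarrow\max\{\omega_n/8,\ u+m(y_n)\}$ and set row $n$ of $B$ to $\mathrm{dec}(y_n)$.
2. *Test 1:* Fail unless $|\{n\in\mathcal A:\omega_n\le j\}|\le j$ for every integer $j\ge u$.
3. Delete from $\mathcal A$ and $Y$ every $n$ with $\omega_n>100u^2$. Set $\Omega=\operatorname{diag}(\omega_n)_{n\in\mathcal A}$ and $\tilde A=\Omega^{-1/2}A_{\mathcal A\mathcal A}\Omega^{-1/2}$.
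4. *Test 2:* Fail unless $\mathrm{sv}_{d+1}(\tilde A)\le\eta$.
5. If $u=u_0$, list every sign matrix that differs from $B$ on a set of rows $T\subseteq\mathcal A$ with $\sum_{n\in T}\omega_n\le100u^2$, and return.
6. Let $V$ hold $d$ leading left singular vectors of $\tilde A$, padded with zero columns if necessary. For each $G\in\mathcal C$, call $\mathrm{refine}(u/2,\mathcal A,Y',\omega,B)$ with
$$Y'=\Omega^{1/2}\big[(I-VV^T)\Omega^{-1/2}F(B)_{\mathcal A}+VV^T\Omega^{-1/2}Y+uVG\big].$$

---

*Fig. 1. The search. The set $\mathcal A$ holds the undecided samples, $Y$ has rows $y_n^T$ for $n\in\mathcal A$, and arguments are passed by value. A call that fails returns at once.*

There are $L^{\mathcal O(K^2)}$ choices of $W$, and the recursion has depth $\mathcal O(\log L)$. In Step 5, all weights are at least $u$, so $|T|\le100u$. Test 1 gives $\sum_ne^{-\omega_n/u}\le u\sum_{i\ge1}(i+1)e^{-i}\le2u$. The number of admissible sets $T$ is therefore at most

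$$e^{100u}\prod_n(1+e^{-\omega_n/u})\le e^{102u},$$

and they can be generated depth first. The total cost of the search is

$$L^{\mathcal O(dK)}\,2^{\mathcal O(Ku_0)}. \tag{12}$$

#### 2) Tracking a solution

Fix $W$. A *target* is a sign matrix $B^\circ$ together with $Y^\circ\in\mathbb R^{N\times K}$, $\|Y^\circ\|_2\le L^4$, such that row $n$ of $B^\circ$ equals $\mathrm{dec}(y_n^\circ)$ whenever $m_n^\circ:=m(y_n^\circ)>u_0$.

For an integer $j\ge u_0$, a set $T$ is *$j$-light* if $|T|\le2j$ and $\sum_{n\in T}m_n^\circ\le4j^2$. We call $Y^\circ$ *regular* if $\psi(\{1,\dots,N\})\le4\sqrt N$ and, for all such $j$, every $j$-light set satisfies

$$|T|\le j,\qquad\psi(T)\le4\sqrt j .$$

In words, few samples are near a tie, and the noise on those samples is typical.

Consider a call after Step 1. Define the error $e_n=\|y_n-y_n^\circ\|_2$ and the excess weight $\xi_n=\max\{0,\omega_n-2(u+m_n^\circ)\}$. The call *tracks* the target if $B=B^\circ$ outside $\mathcal A$ and

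$$\sum_{n\in\mathcal A}e_n^2/\omega_n\le u^2,\qquad\sum_{n\in\mathcal A}\xi_n\le2u^2. \tag{13}$$

*Proposition 3:* The initial call tracks every target. A call that tracks a target has the following properties.

(a) If it passes Test 1, the rows where $B$ and $B^\circ$ differ have total weight at most $100u^2$. Hence they survive Step 3, and $\|\Omega^{1/2}(B^\circ-B)_{\mathcal A}\|_2\le20\sqrt K\,u$.

(b) If $Y^\circ$ is regular, it passes both tests, and $\tilde E=\Omega^{-1/2}E_{\mathcal A\mathcal A}\Omega^{-1/2}$ satisfies $\|\tilde E\|\le\eta$.

(c) Suppose it reaches Step 6. Every child call with $\|\Omega^{-1/2}(Y'-Y^\circ_{\mathcal A})\|_2\le u/6$ tracks the target. If $Y^\circ=F(B^\circ)$, this norm is at most $u/20$ for some child.

*Proof:* If $\omega_n=u+m(y_n)$, then $\omega_n\le u+m_n^\circ+e_n\le u+m_n^\circ+\omega_n/2+e_n^2/(2\omega_n)$. Thus

$$\xi_n\le e_n^2/\omega_n. \tag{14}$$

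In the initial call, $\sum e_n^2\le L^8\le u^2$ and (14) holds for all $n$. This gives (13).

(a) Consider a row where $B$ and $B^\circ$ differ. If $m_n^\circ>u$, then $e_n\ge m_n^\circ$ by (11). Hence $\omega_n\le4e_n+\xi_n\le\omega_n/2+8e_n^2/\omega_n+\xi_n$, that is, $\omega_n\le16e_n^2/\omega_n+2\xi_n$. If $m_n^\circ\le u$, then $\omega_n\le4u+\xi_n$, so either $\omega_n\le2\xi_n$ or $\omega_n\le8u$. By Test 1, rows of the last kind have total weight at most $64u^2$. The total is at most $(16+4+64)u^2$.

(b) Let $j\ge u$ and $T_j=\{n\in\mathcal A:\omega_n\le j\}$. Take $T\subseteq T_j$ with $|T|\le2j$. Since $m_n^\circ\le\omega_n+e_n$, Cauchy–Schwarz and (13) give

$$\sum_{n\in T}m_n^\circ\le2j^2+\sqrt2\,ju\le4j^2.$$

So $T$ is $j$-light. Regularity excludes $|T|=j+1$. Therefore $|T_j|\le j$ and $\psi(T_j)\le4\sqrt j$. In particular, Test 1 is passed.

Now work with $\mathcal A$ after Step 3. Put $j_i=2^iu$, and let $\ell\ge1$ be least with $j_\ell\ge\min\{100u^2,N\}$. Then $\ell\le C\min\{\log u,\log N\}$. Set $U_0=\emptyset$, $U_i=T_{j_i}$ for $0<i<\ell$, and $U_\ell=\mathcal A$. We have $\psi(U_i)\le4\sqrt{j_i}$ for $1\le i\le\ell$, because either $U_\ell=T_{j_\ell}$ or $j_\ell\ge N$. On $I_i=U_i\setminus U_{i-1}$, the weights are at least $j_i/2$.

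For $i\le k$, we claim that

$$\|E_{I_iI_k}\|\le C\sigma^2\big(\sqrt{Dj_k}+\sqrt{j_ij_k}\big).$$

If $i=k$ or $j_k\le D$, this follows from $\|E_{U_kU_k}\|\le\sigma^2(8\sqrt{Dj_k}+16j_k)$. Otherwise the block equals $\sigma^2Z_{I_i}^TZ_{I_k}$, and its norm is at most $\sigma^2(\sqrt D+4\sqrt{j_i})\cdot5\sqrt{j_k}$.

The corresponding block of $\tilde E$ thus has norm at most $C\sigma^2(\sqrt{D/j_i}+1)$. Summing squared block norms gives

$$\|\tilde E\|\le C\sigma^2\big(\sqrt{\ell D/u}+\ell\big)\le C\Big(av\sqrt{\kappa(\log u)/u}+\sigma^2\log N\Big)\le\eta, \tag{15}$$

where the last step uses (8). Since $\tilde A-\tilde E$ has rank at most $d$, Test 2 is passed.

(c) Use primes for the child, so $u'=u/2$. By (a), its decided rows are correct. Its weights satisfy $\omega_n'\ge\omega_n/8$, so $\sum e_n'^2/\omega_n'\le8u^2/36\le u'^2$. For each $n$, either (14) holds for the child, or $\omega_n'=\omega_n/8$ and $\xi_n'\le\xi_n/8$. Hence $\sum\xi_n'\le u'^2+2u^2/8=2u'^2$.

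If $Y^\circ=F(B^\circ)$, then

$$\Omega^{-1/2}(Y'-Y^\circ_{\mathcal A})=(I-VV^T)\tilde A\,\Omega^{1/2}(B-B^\circ)_{\mathcal A}\frac W\Delta+V\big[V^T\Omega^{-1/2}(Y-Y^\circ_{\mathcal A})+uG\big].$$

The first term has Frobenius norm at most $u/100$ by Test 2, (a), and (10). By (13), some $G\in\mathcal C$ makes the second at most $u/25$. $\square$

#### 3) A criterion for regularity

*Proposition 4:* Let $Y^\circ$ and $W$ be random, let $\mathcal H$ be an event, and put $\tau_j=12\sqrt K\Delta j^2$. Suppose that, for every $j\ge u_0$ and every set $T$ of size $t$, the event "$\mathcal H$ holds and $T$ is $j$-light" is covered by at most $4^{Kt}$ events. Suppose each has conditional probability, given $Z$, at most

$$2^t(\tau_j/v)^q/q!, \tag{16}$$

where $q=q(t)\ge0$ and $t-K\le q\le t$. Then $\Pr\{\mathcal H\text{ holds and }Y^\circ\text{ is not regular}\}\le e^{-u_0}$.

*Proof:* There are at most $N^t/q!$ sets of size $t$. Our choice of $\Delta$ gives $8^KN\tau_j/v\le(j/100)^2$. The bounds (16) for all sets of size $t$ therefore sum to at most

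$$N^{4K}\,\frac{(j/100)^{2q}}{(q!)^2}.$$

If $j<t\le2j$, then $q\ge j/2$ and the fraction is at most $(e/50)^{2q}\le e^{-2j}$. If $t\le j$, the fraction is at most $e^{j/50}$. A violation then also requires $\psi(T)>4\sqrt j$. This event depends only on $Z$ and has probability at most $2e^{-9j/2}$ by (7). Altogether, the probability is at most

$$2e^{-9N/2}+\sum_{j\ge u_0}2jN^{4K}e^{-2j}\le e^{-u_0}.\qquad\square$$

Let $\mathcal G$ be the event that (9) holds and

$$\gamma(X)\ge a,\qquad\sigma\|Z\|\le\frac{a\sqrt N}{16K},\qquad\min_nE_{nn}\ge-4av\sqrt{\kappa\log N}. \tag{17}$$

For model (3), with $\mathrm{SNR}\ge\rho$ and $\rho D\ge C_K\log^2N$, we choose

$$v=\sigma,\qquad a=\tfrac12\sigma\sqrt{\rho D},\qquad L=C(ND\Lambda)^2. \tag{18}$$

Then $\kappa=1+4/\rho$, $\gamma(S)\ge2a$, $\theta\le\sigma^2D\le\kappa a^2$, and the first condition in (8) holds. Moreover, $\Pr(\mathcal G)\ge1-2N^{-3}$. Indeed, (7) gives $\|\Xi\|\le\sqrt D+4\sqrt N$ except with probability $N^{-3}$. This implies (9) and, by (8), $\sigma\|\Xi\|\le a\sqrt N/(16K)$. The first two bounds in (17) follow using (4). The third is the $\chi^2$ bound with $r=4\log N$.

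#### 4) Proof of Proposition 2

Take $K=1$, the parameters (18), and $u_0=\lceil C(d\log L+\kappa\log2\kappa)\rceil$. We add checks that make the search safe for every input.

Consider a call that fails a test and has $u<N$. Each of its ancestors has its own $u,\mathcal A,\Omega,B$ after Step 3, and its own $Y'$ leading toward the failed call. Let $\varphi(b)$ be the maximum, over these ancestors, of

$$\frac{\|\Omega^{1/2}(b-B)_{\mathcal A}\|_2}{20u}\quad\text{and}\quad\frac{\|\Omega^{-1/2}(Y'-F(b)_{\mathcal A})\|_2}{u/20}.$$

Its domain is the set of $b\in[-1,1]^N$ that agree with all signs decided by the ancestors. The function $\varphi$ is convex and $L^{\mathcal O(1)}$-Lipschitz. Projected subgradient descent therefore finds $\tilde b$ with $\varphi(\tilde b)\le\min\varphi+1$ at cost $L^{\mathcal O(1)}$.

The algorithm switches to exhaustive search in any of these cases:

1. Condition (9) fails, or $\|x_n\|_2^2<\theta-4av\sqrt{\kappa\log N}$ for some $n$.
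2. A call with $u\ge N$ fails.
3. A call with $u<N$ fails, with $\varphi(\tilde b)\le2$ and $W\|X\tilde b\|_2\ge1/2$.
4. No listed vector has $\|Xb\|_2\ge aN$.

*The answer is always optimal.* It suffices to show that $b_{\rm opt}$ is listed whenever Cases 1–3 do not occur and $\|Xb_{\rm opt}\|_2\ge aN$. Choose $W\in\mathcal W$ nearest to $1/\|Xb_{\rm opt}\|_2$. By (9), $W\|Xb_{\rm opt}\|_2\ge3/4$.

Flipping one sign cannot improve $b=b_{\rm opt}$, so $b_nx_n^TXb\ge\|x_n\|_2^2$, as observed in [8]. Consequently,

$$b_nF(b)_n\ge-4av\sqrt{\kappa\log N}\,W/\Delta\ge-u_0. \tag{19}$$

Thus $(b_{\rm opt},F(b_{\rm opt}))$ is a target. Follow the children with error at most $u/20$ supplied by Proposition 3(c).

Suppose a call on this branch fails. Then $\varphi(b_{\rm opt})\le1$, so $\varphi(\tilde b)\le2$. Put $h=\tilde b-b_{\rm opt}$. This vector is supported on the set $\mathcal A$ of the parent call, which has $u\le2N$. The parent's two terms in $\varphi$ give $h^TF(h)\le60u\cdot3u/20\le36N^2$. Hence

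$$W^2\|Xh\|_2^2=W\Delta\,h^TF(h)+W^2\theta\|h\|_2^2\le72\cdot2^{-21}+16\kappa/N\le1/16 .$$

It follows that $W\|X\tilde b\|_2\ge1/2$, which is Case 3. So the branch reaches $u_0$, where Proposition 3(a) shows that $b_{\rm opt}$ is listed.

*Exhaustive search is unlikely.* Take a net of precision $\sqrt{av}\,L^{-2}$ in the ball of radius $\sqrt{NLav}$ in $\mathbb R^d$. For each net point $c$ and each $W\in\mathcal W$ with $W\|c\|_2\ge1/4$, define

$$b^\circ=\arg\max_{b\in\{\pm1\}^N}\big(2c^TPb+b^TEb\big),\qquad Y^\circ=(P^Tc+Eb^\circ)W/\Delta .$$

Optimality under one flip gives $b_n^\circ y_n^\circ\ge E_{nn}W/\Delta$. On $\mathcal G$, this is at least $-u_0$ as in (19), and $\|Y^\circ\|_2\le L^4$. So the pair is a target.

Fix a set $T$ of size $t$ and signs $\Gamma$ on it. Let $b^\Gamma$ be the maximizer among vectors equal to $\Gamma$ on $T$. It does not depend on $P_T$, and it equals $b^\circ$ when $b_T^\circ=\Gamma$. Given $Z$ and $P_{T^c}$, the variables

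$$W\big(c^Tp_n+(Eb^\Gamma)_n\big),\qquad n\in T,$$

are independent Gaussians of standard deviation at least $v/4$. An $\ell_1$ ball of radius $r$ in $\mathbb R^t$ has volume $(2r)^t/t!$. Their absolute values therefore sum to at most $4j^2\Delta$ with probability at most (16), with $q=t$.

There are $L^{\mathcal O(d)}$ pairs $(c,W)$. By Proposition 4 and (7), with probability at least $1-1/N$ the event $\mathcal G$ holds, all these $Y^\circ$ are regular, and $\psi(\{1,\dots,N\})\le4\sqrt N$. Assume this.

Case 1 is excluded by $\mathcal G$. For $u\ge N$, Test 1 is automatic and (15) holds with $\ell=1$ using only the last bound on $\psi$. This excludes Case 2.

Suppose Case 3 occurs, and let $c$ be the net point nearest to $P\tilde b$. By (17), $W\sigma\|Z\tilde b\|_2\le1/8$, so $W\|c\|_2\ge1/4$. We show that every call on the branch tracks the target $(b^\circ,Y^\circ)$ of this pair. The initial call does. For an ancestor that does, write

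$$Y^\circ-F(\tilde b)=\big[P^T(c-P\tilde b)+E(b^\circ-\tilde b)\big]W/\Delta .$$

The first term has norm at most $1$ by (9) and (10). The vector $b^\circ-\tilde b$ is supported on $\mathcal A$, and $\|\Omega^{1/2}(b^\circ-\tilde b)_{\mathcal A}\|_2\le20u+40u$. Proposition 3(b) and (10) now give

$$\|\Omega^{-1/2}(Y'-Y^\circ_{\mathcal A})\|_2\le\frac u{10}+1+\frac{60u}{2000}\le\frac u6 .$$

So the next call tracks the target too. In particular the failed call does, which contradicts Proposition 3(b).

Finally, $\gamma(X)\ge a$, so $b_{\rm opt}$ is listed by the first half of the proof, and Case 4 does not occur. The cost follows from (12). $\square$

## IV. Multiple $L_1$-norm Principal Components of Noisy Data

### A. Existing Approaches in Literature

Deflation [7], joint alternating optimization [18], and bit flipping [8] need not reach the optimum for $K>1$. A constant-factor approximation is given in [19]. The exact methods of [1], [2] have exponent $K\min\{N,D\}$, up to lower-order terms, on noisy data.

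### B. Exact Computation of Multiple $L_1$ Principal Components

*Proposition 5:* Let $X$ follow (3) with $\mathrm{SNR}\ge\rho$ and $1+\|S\|/\sigma\le\Lambda$. Suppose that $\rho D\ge C_K\log^2N$, that $N\ge\sqrt D$, and that every column of $S$ has norm at most $\mu\sigma\sqrt{\rho D}$. Given these parameters, the search of Fig. 1 finds $B_{\rm opt}$, and hence $R_{L_1}$, with probability at least $1-1/N$ at cost

$$(ND\Lambda)^{\mathcal O(dK)}\,2^{C_K(\kappa\log2\kappa+\mu\sqrt\kappa)},\qquad\kappa=1+4/\rho.\qquad\square$$

For fixed $d,K,\rho$ and polynomial $\Lambda$, the cost is polynomial when $\mu=\mathcal O(\log N)$. We derive Proposition 5 from a statement about the more general model (5).

*Proposition 6:* Assume (5), (8), $N\ge\sqrt D$, and $u_0\ge C_K\mu\sqrt\kappa$. The probability that $\mathcal G$ holds, $\max_n\|p_n\|_2\le\mu a$, and the search does not list $B_{\rm opt}$ is at most $N^{-2}$.

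*Proof:* By (7), except with probability $N^{-3}$, every $n$ satisfies $\|z_n\|_2\le\sqrt D+4\sqrt{\log N}$ and $\sum_{k\ne n}(z_k^Tz_n)^2\le4N\|z_n\|_2^2$. For the second bound, condition on $z_n$. By (8) and $N\ge\sqrt D$, we then have $\|z_n\|_2\le2N$ and $\sigma^2\|z_n\|_2\le2av\sqrt\kappa$. Hence

$$\sigma^2\|Z^Tz_n\|_1\le4N\sigma^2\|z_n\|_2\le8Nav\sqrt\kappa. \tag{20}$$

Let $\mathcal H$ be the event that $\mathcal G$, (20), and $\max_n\|p_n\|_2\le\mu a$ all hold. On $\mathcal H$, put

$$M=XB_{\rm opt},\qquad W_0=(M^TM)^{-1/2},\qquad R=MW_0=\begin{bmatrix}R_1\\R_2\end{bmatrix},$$

with $R$ split as in (5). By (4) and (17), $\|W_0\|\le1/(aN)$ and $\|R_2\|=\|\sigma ZB_{\rm opt}W_0\|\le1/2$.

*Step 1: The optimum is a target.* Let $\beta_n$ be row $n$ of $B_{\rm opt}$. For another row $\beta$, put $\delta=\beta-\beta_n$ and

$$g_n(\beta)=\delta^TR^Tx_n+\tfrac\theta2\,\delta^TW_0\delta .$$

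We bound $g_n(\beta)$ from above. Write $x_n=Rw+x_\perp$ with $w=R^Tx_n$, and put $\zeta=8v\sqrt{K\kappa}$. By (20), $\|\sigma R_2^Tz_n\|_2\le\zeta$, so $\|w\|_2\le\|p_n\|_2+\zeta$. Together with (17), this gives

$$\|x_\perp\|_2^2\ge\theta-\epsilon,\qquad\epsilon=4av\sqrt{\kappa\log N}+2\mu a\zeta+\zeta^2 .$$

Let $\nu=\min\{\|x_\perp\|_2,\sqrt\theta\}$ and $h=\nu W_0\delta/2$. Define

$$R'=R+\frac2{1+\|h\|_2^2}\Big(\frac{x_\perp}{\|x_\perp\|_2}-Rh\Big)h^T,$$

with $R'=R$ if $x_\perp=0$. Direct multiplication gives $R'^TR'=I$. Optimality of $B_{\rm opt}$ implies $\operatorname{tr}\big(R'^T(M+x_n\delta^T)\big)\le\|M\|_*$, that is,

$$w^T\delta+\frac2{1+\|h\|_2^2}\Big[\|x_\perp\|_2\,h^T\delta-h^TW_0^{-1}h-(h^Tw)(h^T\delta)\Big]\le0 .$$

Substituting $h$ and using $\|x_\perp\|_2\ge\nu$ and $\theta-\epsilon\le\nu^2\le\theta$, we obtain

$$g_n(\beta)\le\tfrac12\,\delta^TW_0\delta\,\big[\epsilon+\theta\|h\|_2^2+2\sqrt\theta\,\|h\|_2\|w\|_2\big].$$

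Here $\delta^TW_0\delta\le4K/(aN)$. Also $\sqrt\theta\|h\|_2\le\sqrt K\theta/(aN)\le\zeta$, because $N\ge\sqrt D$. Since $v\le a$,

$$g_n(\beta)/\Delta\le C_K\big(\sqrt{\kappa\log N}+\mu\sqrt\kappa+\kappa\big)\le u_0-1. \tag{21}$$

The last step uses $C_K\sqrt{\kappa\log N}\le\log N+C_K^2\kappa$.

Take $W\in\mathcal W$ nearest to $W_0$, and let $Y^\circ=F(B_{\rm opt})$. Then

$$\Delta\big[f(y_n^\circ,\beta)-f(y_n^\circ,\beta_n)\big]=\delta^TW\big(M^Tx_n+\tfrac\theta2\delta\big).$$

With $W_0$ in place of $W$, the right side is $g_n(\beta)$. By (9) and the precision of $\mathcal W$, the two differ by at most $\Delta$. By (21), no score exceeds that of $\beta_n$ by more than $u_0$. Hence $\mathrm{dec}(y_n^\circ)\ne\beta_n$ forces $m_n^\circ\le u_0$, and $(B_{\rm opt},Y^\circ)$ is a target.

Let $\beta_n'$ be the highest-scoring row other than $\beta_n$. Its score minus that of $\beta_n$ either equals $-2\sqrt K\,m_n^\circ$ or lies in $[0,u_0]$. Every $j$-light set $T$ therefore satisfies

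$$\sum_{n\in T}|g_n(\beta_n')|\le\Delta\sum_{n\in T}\big(2\sqrt K\,m_n^\circ+u_0+1\big)\le\tau_j. \tag{22}$$

*Step 2: Its field is regular.* Fix $T$ of size $t$, and fix values of $\beta_n\ne\beta_n'$ for $n\in T$. There are at most $4^{Kt}$ choices. Let $\Gamma$ be the $t\times K$ matrix with rows $\beta_n$, and let $\delta_n=\beta_n'-\beta_n$. Choose an orthogonal projector $\Pi$ of rank $\min\{t,K\}$ with $\Pi\Gamma=\Gamma$, and put $q=t-\min\{t,K\}$.

Condition on $Z$, $P_{T^c}$, and $P_T\Pi$. This determines $XB$ for every $B$ with $B_T=\Gamma$. It thus determines the best such matrix, which is $B_{\rm opt}$ whenever $B_{\rm opt}$ has those rows. Compute $R$, $W_0$, and $g_n$ from that matrix. We may assume that they exist and that $\|R_2\|\le1/2$, since this is decided by the conditioning and is necessary for $\mathcal H$.

The variables $g_n(\beta_n')$, $n\in T$, are now jointly Gaussian. Their covariance is the entrywise product

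$$v^2(I-\Pi)\circ H,\qquad H_{nk}=\delta_n^TR_1^TR_1\delta_k,\qquad H_{nn}\ge1 .$$

The principal $q\times q$ minors of the rank-$q$ projector $I-\Pi$ sum to one. One of them, on a set $J$, is therefore at least $2^{-t}$. Oppenheim's inequality [20] states that $\det(G\circ H)\ge\det G\prod_nH_{nn}$ for positive semidefinite $G,H$. The variables indexed by $J$ thus have joint density at most $2^{t/2}(2\pi v^2)^{-q/2}$. Multiplying by the volume $(2\tau_j)^q/q!$ shows that (22) has probability at most (16).

By Proposition 4, $Y^\circ$ is regular on $\mathcal H$ except with probability $e^{-u_0}$. Proposition 3 then supplies a branch that passes all tests and lists $B_{\rm opt}$. $\square$

*Proof of Proposition 5:* Use the parameters (18). By (7), except with probability $N^{-3}$,

$$\max_n\|p_n\|_2\le2\mu a+\sigma\big(\sqrt d+4\sqrt{\log N}\big)\le(2\mu+2\sqrt\kappa)\,a .$$

Apply Proposition 6 with $2\mu+2\sqrt\kappa$ in place of $\mu$ and $u_0=\lceil CK\log N+C_K(\kappa\log2\kappa+\mu\sqrt\kappa)\rceil$. The cost follows from (12) and $K\le d$. $\square$

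### C. Gaussian Signals

A random signal spreads the margins further than the noise does. This permits a much lower SNR.

*Proposition 7:* Fix $K\le d$ and $\alpha\ge1$. Let $N\ge D$ samples be drawn independently from $\mathcal N(0,\Sigma_s+\sigma^2I_D)$, where $\Sigma_s$ has rank $d$ and its nonzero eigenvalues lie in $[\lambda,\alpha\lambda]$. There is a constant $C'=C'(d,\alpha)$ with the following property. If $\lambda\ge C'\sigma^2\log N$, then with probability at least $1-C'/N$ the search finds the exact $K$ principal $L_1$ components at cost

$$N^{\mathcal O(dK)}\,2^{C'\kappa'\log2\kappa'},\qquad\kappa'=1+\sigma^4D/\lambda^2 .$$

In particular, under these hypotheses the cost is polynomial when the per-sensor ratio $\lambda/(\sigma^2D)$ is at least $D^{-1/2}$.

*Proof:* In the coordinates (5), $p_n\sim\mathcal N(0,\Sigma)$ with $\lambda I\preceq\Sigma\preceq(\alpha+1)\lambda I$. Let $\lambda_{[k]}$ be the sum of the $k$ largest eigenvalues of $\Sigma$.

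The quantity $\Phi_k(P)$ is the maximum of $\|P^TR\|_1$ over $R\in\mathbb R^{d\times K}$ with $\|R\|\le1$ and rank at most $k$. For such $R$, with columns $r_i$,

$$\mathbb E\|P^TR\|_1/N=\sqrt{2/\pi}\sum_i\sqrt{r_i^T\Sigma r_i}\le\sqrt{2K\lambda_{[k]}/\pi}.$$

For $k=K$, equality holds at an orthonormal basis of the leading eigenspace in which $\Sigma$ has constant diagonal. The bounds for $k=K$ and $k=K-1$ differ by at least

$$3a:=\sqrt{\lambda/(2\pi(\alpha+1))}.$$

The function $r\mapsto N^{-1}\sum_n|p_n^Tr|$ has Lipschitz constant at most $N^{-1}\sum_n\|p_n\|_2$. Apply Chebyshev's inequality to this constant and to the values on a fixed finite net of the unit ball. With probability $1-\mathcal O(1/N)$, the function is then uniformly within $a/(2K)$ of its mean. This gives $\gamma(P)\ge2a$.

By (7), with the same probability, $\|Z\|\le5\sqrt N$ and $\max_n\|p_n\|_2\le\mu a$ with $\mu=\mathcal O(\sqrt{\log N})$. Take $v=a$ and $L=\mathcal O(N^2)$. By (4), the $\chi^2$ bound, and the lower bound on $\lambda$, the event $\mathcal G$ holds with probability $1-\mathcal O(1/N)$.

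Since $v^2\le\lambda$, each $p_n$ is the sum of $\bar p_n\sim\mathcal N(0,\Sigma-v^2I)$ and an independent $\mathcal N(0,v^2I)$ vector. Condition on the $\bar p_n$ and apply Proposition 6. We have $\kappa=\mathcal O(\kappa')$ and $C_K\mu\sqrt\kappa\le\log N+\mathcal O(\kappa)$, so $u_0=CK\log N+\mathcal O(\kappa'\log2\kappa')$ suffices. The cost follows from (12). $\square$

## V. Conclusions

Exact $L_1$ principal components of a fixed-rank signal remain computable in polynomial time after full-rank Gaussian noise is added, at any constant SNR and in growing dimension. An adversarial perturbation of arbitrarily small fixed size, in contrast, makes the problem NP-hard. For one component, our algorithm certifies its answer. For several, optimality is guaranteed with high probability, and a certificate remains open. We also leave open impulsive noise and the best possible dependence on the SNR.
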